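\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\fL}{\mathfrak{L}}
\newcommand{\PM}{\mathcal{M}_1}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\dBL}{d_{\mathrm{BL}}}
\newcommand{\BLnorm}[1]{\|#1\|_{\mathrm{BL}}}
\newcommand{\ve}{\varepsilon}
\newcommand{\Ls}{L^{\star}}

\title{On a Short Proof of the Stability of Bootstrap Estimators}
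\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Christmann, Salibi\'an-Barrera and
Van Aelst that continuity of a statistical operator implies qualitative
robustness of its bootstrap approximations. The proof applies one lemma twice,
and the lemma needs only the Arzel\`a--Ascoli theorem and the variance of a
sample mean. The application to support vector machines is also proved directly.
\end{abstract}

\section{Introduction}

The bootstrap \cite{Efron} estimates the sampling distribution of a statistic
from the data. It is natural to ask that this estimate be insensitive to small
changes in the distribution of the data. Christmann, Salibi\'an-Barrera and
Van Aelst \cite{CSV} established this property for every continuous operator
from the probability measures on a compact metric space to a complete separable
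metric space, and deduced it for support vector machines (SVMs). Their work
extends that of Cuevas and Romo \cite{CR} on real-valued statistics.

Our aim is a simpler proof of these results. The proof in \cite{CSV} first
passes from the operator to the statistic and then, by a different argument,
from the statistic to its bootstrap approximation. It invokes the uniform
Glivenko--Cantelli theorem of \cite{DGZ}, a robustness criterion from
\cite{Cuevas}, Varadarajan's theorem and a coupling theorem of Strassen type.
The later extension to non-identically distributed data in \cite{Strohriegl}
also rests on \cite{DGZ}. We use none of these four results. Both passages are
instances of one fact, namely that sampling preserves asymptotic
equicontinuity, and we prove this fact by taking the expectation of a single
quadratic inequality.

The ingredients have a long history. The fact just mentioned,
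Lemma~\ref{lem} below, is a form of Hampel's theorem \cite{Hampel,Cuevas} for
operators that depend on the sample size. The closest formulation we know is
that of Z\"ahle \cite[Thm.~2.1, Thm.~3.5(i)]{Zaehle}, which is pointwise and
takes as input a locally uniform law of large numbers in the Prohorov metric.
Comparing a sampling distribution with a point mass is the idea of Huber's proof
of Hampel's theorem \cite{Huber}. The quadratic majorant comes from the
Bernstein--Korovkin proof of the Weierstrass theorem, see \cite{Altomare}, and
the link between the bootstrap and iterated Bernstein operators is familiar from
bias correction, see \cite{JiaoHan}. Our contribution is the observation that
this device proves the lemma in a few lines, and that the bootstrap then
requires no argument of its own.

Section~\ref{sec:gen} states the general results and Section~\ref{sec:svm}
those for SVMs, with the theorems numbered as in \cite{CSV}. The proofs are
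collected in Section~\ref{sec:proofs}.

\section{On Qualitative Robustness of the Bootstrap}\label{sec:gen}

For a separable metric space $(E,d_E)$, let $\PM(E)$ be the set of its Borel
probability measures. We write $\nu h:=\int h\,d\nu$ and equip $\PM(E)$ with
the bounded Lipschitz metric
\[
 \dBL(\nu,\nu'):=\sup_{\BLnorm{h}\le1}|\nu h-\nu'h|,
 \qquad
 \BLnorm{h}:=\|h\|_\infty+\sup_{u\ne v}\frac{|h(u)-h(v)|}{d_E(u,v)} .
\]
This makes $\PM(E)$ a separable metric space whose topology is the weak
topology, see \cite[Thm.~11.3.3]{Dudley} and \cite[Thm.~II.6.2]{Par}.

\begin{assumption}\label{ass:gen}
The metric space $\cZ$ is compact, the metric space $\cW$ is complete and
separable, and $S:\PM(\cZ)\to\cW$ is Borel measurable. For $Q\in\PM(\cZ)$, the
symbol $Q_n$ stands for the empirical measure
$\frac1n\sum_{i=1}^n\delta_{Z_i}$ of independent random variables
$Z_1,\dots,Z_n$ with law $Q$. The statistic is $S_n(Z_1,\dots,Z_n):=S(Q_n)$,
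and its law is $\fL_n(S;Q):=\fL(S(Q_n))$.
\end{assumption}

The bootstrap approximation of $\fL_n(S;P)$ is the random element
$\fL_n(S;P_n)$ of $\PM(\cW)$, obtained by evaluating the map
$\fL_n(S;\cdot)$ at $P_n$.

Let $A\subset\PM(\cZ)$. A sequence of maps $T_n:\PM(\cZ)\to E$ is
\emph{asymptotically equicontinuous on $A$} if for every $\ve>0$ there are
$\delta>0$ and $n_0\in\N$ such that, for all $n\ge n_0$, $P\in A$ and
$Q\in\PM(\cZ)$,
\begin{equation}\label{eq:ae}
 \dBL(Q,P)<\delta\quad\Longrightarrow\quad d_E\bigl(T_n(Q),T_n(P)\bigr)<\ve .
\end{equation}
The three notions used in \cite{CSV} are cases of this one; see
Remark~\ref{rem}(ii) for the order of the quantifiers in (b).
\begin{enumerate}
\item[(a)] The operator $S$ is \emph{uniformly continuous in $A$} if the
constant sequence $Q\mapsto S(Q)$ is asymptotically equicontinuous on $A$.
For $A=\{P\}$ this is continuity at $P$.
\item[(b)] The sequence $(S_n)$ is \emph{uniformly qualitatively robust in $A$}
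if the maps $Q\mapsto\fL_n(S;Q)$ are asymptotically equicontinuous on $A$.
\item[(c)] The bootstrap approximations are \emph{qualitatively robust at $P$}
if the maps $Q\mapsto\fL(\fL_n(S;Q_n))$, with values in $\PM(\PM(\cW))$, are
asymptotically equicontinuous on $\{P\}$.
\end{enumerate}

\begin{theorem}\label{thm:stat}
Under Assumption~\ref{ass:gen}, uniform continuity of $S$ in a neighborhood
$\cU$ of $P_0\in\PM(\cZ)$ implies uniform qualitative robustness of $(S_n)$
in $\cU$.
\end{theorem}

\begin{theorem}\label{thm:boot}
Under Assumption~\ref{ass:gen}, uniform qualitative robustness of $(S_n)$ in a
neighborhood $\cU$ of $P_0\in\PM(\cZ)$ implies qualitative robustness of the
bootstrap approximations at $P_0$.
\end{theorem}

\begin{corollary}\label{cor}
Under Assumption~\ref{ass:gen}, the bootstrap approximations are qualitatively
robust at every continuity point of $S$. In particular, for continuous $S$ they
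are qualitatively robust at every $P\in\PM(\cZ)$.
\end{corollary}

\begin{remark}\label{rem}
(i) Theorem~\ref{thm:boot} and Corollary~\ref{cor} remain true for every
separable metric space $\cZ$. Thus total boundedness, whose role is discussed in
\cite[Sect.~2.1]{Strohriegl}, is not needed for i.i.d.\ data.

(ii) The definition of (b) is printed in \cite{CSV} with the quantifiers
$\exists n_0\,\forall\ve\,\forall n\ge n_0\,\exists\delta$. The proofs there
use a $\delta$ that does not depend on $n$ and produce an $n_0$ that depends on
$\ve$, as in \eqref{eq:ae}. This reading is forced: with the printed order,
Theorems~\ref{thm:stat} and~\ref{thm:boot} would both be false. If $S$ is
continuous everywhere, then Theorem~\ref{thm:stat} holds even with $n_0=1$, and
hence under either reading. The statements of Corollary~\ref{cor} and
Theorem~\ref{thm:svm} do not involve (b).
\end{remark}

\section{On Qualitative Robustness of the Bootstrap for SVMs}\label{sec:svm}

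We now take for $\cW$ a reproducing kernel Hilbert space or the real line. The
hypotheses are those of \cite{CSV}.

\begin{assumption}\label{ass:svm}
The product $\cZ=\cX\times\cY$ is a compact metric space, with $\cY\subset\R$
closed. The loss $L:\cX\times\cY\times\R\to[0,\infty)$ is continuous, and every
function $L(x,y,\cdot)$ is convex and Lipschitz with a common constant $|L|_1$.
The shifted loss is $\Ls(x,y,t):=L(x,y,t)-L(x,y,0)$. The kernel $k$ on $\cX$ is
continuous, its reproducing kernel Hilbert space is $H$, and
$\|k\|_\infty:=\sup_x k(x,x)^{1/2}<\infty$. Finally, $\lambda>0$ is fixed.
\end{assumption}

\begin{definition}
For $f\in H$ put $\ell_f(x,y):=\Ls(x,y,f(x))$. The \textbf{SVM operator} $S$ and
the \textbf{SVM risk functional} $R$ assign to $P\in\PM(\cZ)$ the values
\[
 S(P):=f_P:=\operatorname*{arg\,min}_{f\in H}
 \bigl(P\ell_f+\lambda\|f\|_H^2\bigr),
 \qquad R(P):=P\ell_{f_P}.
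\]
\end{definition}

The minimizer is well known to exist and to be unique. This also follows from
the proof of the next theorem.

\begin{theorem}\label{thm:svm}
Under Assumption~\ref{ass:svm}, the following are qualitatively robust at every
$P\in\PM(\cZ)$:
\begin{enumerate}
\item[(i)] the bootstrap approximations $\fL_n(S;P_n)$ for the SVM operator;
\item[(ii)] the bootstrap approximations $\fL_n(R;P_n)$ for the SVM risk
functional.
\end{enumerate}
\end{theorem}

\section{Proofs}\label{sec:proofs}

We use the Arzel\`a--Ascoli theorem in the following form. If $F$ is a uniformly
bounded, equicontinuous family of real functions on a compact metric space and
$\eta>0$, then $F$ has a finite \emph{$\eta$-net}, that is, a finite subset such
that every $f\in F$ is within $\eta$ of one of its members in the supremum norm.

\subsection{Proofs for Section~\ref{sec:gen}}

We first check that the laws in (c) are defined. Let $T:\PM(\cZ)\to E$ be
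Borel. For a Borel set $B\subset E$ we have $\Pr(T(Q_n)\in B)=Q^{\otimes n}(C)$
with a Borel set $C\subset\cZ^n$ that does not depend on $Q$. The function
$Q\mapsto Q^{\otimes n}(C)$ is Borel for rectangles $C$, hence for all Borel $C$
by Dynkin's lemma. Since the maps $\nu\mapsto\nu(B)$ generate the Borel
$\sigma$-algebra of $\PM(E)$ for every separable metric space $E$
\cite[Thm.~17.24]{Kechris}, the map $Q\mapsto\fL(T(Q_n))$ is again Borel.

\begin{lemma}\label{lem}
Let $\cZ$ be a compact and $E$ a separable metric space. If the Borel maps
$T_n:\PM(\cZ)\to E$ are asymptotically equicontinuous on $A\subset\PM(\cZ)$,
then so are the maps $Q\mapsto\fL(T_n(Q_n))$ from $\PM(\cZ)$ to $\PM(E)$.
\end{lemma}

\begin{proof}
Given $\ve>0$, take $\delta$ and $n_0$ as in \eqref{eq:ae}. Let
$f_1,\dots,f_N$ be a $\delta/4$-net of $\{f:\cZ\to\R;\ \BLnorm{f}\le1\}$. Then,
for all $P,Q\in\PM(\cZ)$,
\begin{equation}\label{eq:net}
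 \dBL(Q,P)\le\delta/2+\max_j|Qf_j-Pf_j| .
\end{equation}
Let $P\in A$, $n\ge n_0$, and let $h:E\to\R$ satisfy $\BLnorm{h}\le1$. For every
$Q\in\PM(\cZ)$,
\begin{equation}\label{eq:quad}
 \bigl|h(T_n(Q))-h(T_n(P))\bigr|
 \le\ve+\frac{8}{\delta^2}\sum_{j=1}^N(Qf_j-Pf_j)^2 .
\end{equation}
Indeed, if $\dBL(Q,P)<\delta$, the left side is at most $\ve$ by \eqref{eq:ae}.
Otherwise the sum is at least $\delta^2/4$ by \eqref{eq:net}, while the left
side is at most $2$.

Now evaluate \eqref{eq:quad} at $Q_n$ and take expectations. Since
\[
 \Ex(Q_nf_j-Pf_j)^2=(Qf_j-Pf_j)^2+\frac{\operatorname{Var}_Q(f_j)}{n}
 \le\dBL(Q,P)^2+\frac1n,
\]
we get
\[
 \bigl|\Ex\,h(T_n(Q_n))-h(T_n(P))\bigr|
 \le\ve+\frac{8N}{\delta^2}\Bigl(\dBL(Q,P)^2+\frac1n\Bigr).
\]
Adding the same bound for $Q=P$ and taking the supremum over $h$ gives
\begin{equation}\label{eq:final}
 \dBL\bigl(\fL(T_n(Q_n)),\fL(T_n(P_n))\bigr)
 \le2\ve+\frac{8N}{\delta^2}\Bigl(\dBL(Q,P)^2+\frac2n\Bigr).
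\end{equation}
The right side is below $3\ve$ once $\dBL(Q,P)$ is small and $n$ is large,
uniformly in $P\in A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stat}]
Apply Lemma~\ref{lem} with $E=\cW$, $T_n=S$ and $A=\cU$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boot}]
Apply Lemma~\ref{lem} with $E=\PM(\cW)$, $T_n=\fL_n(S;\cdot)$ and $A=\{P_0\}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Let $S$ be continuous at $P$. Apply Lemma~\ref{lem} with $A=\{P\}$, first to
$T_n=S$ and then to $T_n=\fL_n(S;\cdot)$.
\end{proof}

The general results are now proved. The assertions of Remark~\ref{rem}, which
we verify next, are not used elsewhere.

\begin{proof}[Proof of Remark~\ref{rem}]
(i) Only the case $A=\{P\}$ of Lemma~\ref{lem} is needed. The open $\delta$-ball
around $P$ is a weak neighborhood of $P$. It therefore contains a set
$\{Q;\ \max_j|Qf_j-Pf_j|<\delta/2\}$ with bounded continuous $f_1,\dots,f_N$.
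With these functions \eqref{eq:quad} holds as before, and the right side of
\eqref{eq:final} is replaced by
\[
 2\ve+\frac{8}{\delta^2}\sum_{j=1}^N
 \Bigl((Qf_j-Pf_j)^2+\frac{2\|f_j\|_\infty^2}{n}\Bigr).
\]
This is again below $3\ve$ for $Q$ near $P$ and $n$ large.

(ii) To see that $n_0$ must be allowed to depend on $\ve$ in
Theorem~\ref{thm:stat}, let $\cZ=[0,1]$, $S(\delta_1)=1$ and $S=0$ elsewhere.
Then $S$ is constant near $P_0=\delta_0$. Every neighborhood of $P_0$ contains
$P=(1-t)\delta_0+t\delta_1$ for some $t>0$. The event $S_n=1$ has probability
$t^n$ under $P$, and probability $0$ under $(1-t)\delta_0+t\delta_s$ for $s<1$.
Letting $s\uparrow1$ shows that no $\fL_n(S;\cdot)$ is continuous at $P$.

To see that $\delta$ must not depend on $n$ in Theorem~\ref{thm:boot}, let
$\cZ=\{0,1\}$, $S(\delta_0)=0$ and $S=1$ elsewhere. Then $\fL_n(S;Q)$ is the
Bernoulli law with parameter $1-Q(\{0\})^n$, which is uniformly continuous in
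$Q$ for each $n$. But $\fL_n(S;Q_n)$ equals $\delta_0$ if $Q=\delta_0$, and
tends to $\delta_1$ almost surely for every other $Q$. So (c) fails at
$\delta_0$.

Finally, let $S$ be continuous. As $Q\mapsto Q^{\otimes n}$ is weakly
continuous, each $\fL_n(S;\cdot)$ is continuous. It is uniformly continuous
because $\PM(\cZ)$ is compact \cite[Thm.~II.6.4]{Par}. Decreasing $\delta$
therefore takes care of the finitely many $n<n_0$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:svm}}

The continuity of the SVM operator is due to Hable and Christmann \cite{HC},
who treat Polish input spaces, and it is quoted in \cite{CSV}. On a compact
space, $S$ and $R$ can be handled together by two standard arguments: the
convexity estimate of algorithmic stability \cite{BE}, and the uniformity of
weak convergence over equicontinuous classes \cite{Rao}. We give both in full.

\begin{proof}[Proof of Theorem~\ref{thm:svm}]
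The feature map $\Phi(x):=k(\cdot,x)$ is continuous, because
$\|\Phi(x)-\Phi(x')\|_H^2=k(x,x)-2k(x,x')+k(x',x')$. Hence $H$, the closed span
of the compact set $\Phi(\cX)$, is separable. By Corollary~\ref{cor} it suffices
to show that $S$ and $R$ are continuous. Put
\[
 c:=|L|_1\|k\|_\infty,\qquad
 B:=\{f\in H;\ \|f\|_H\le c/\lambda\},\qquad
 \Delta(Q,P):=\sup_{f\in B}|Q\ell_f-P\ell_f| .
\]
From $f(x)=\langle f,\Phi(x)\rangle_H$ we obtain
$\|\ell_f-\ell_g\|_\infty\le c\|f-g\|_H$. Moreover, $\ell_0=0$.

\emph{Step 1: $\Delta$ controls $S$ and $R$.}
The function $J_P(f):=P\ell_f+\lambda\|f\|_H^2$ is continuous on $H$ and
satisfies $J_P(f)\ge\lambda\|f\|_H^2-c\|f\|_H$. Thus it is bounded below, and it
exceeds $J_P(0)=0$ outside $B$. Convexity of the loss and the parallelogram law
give
\begin{equation}\label{eq:convex}
 \tfrac\lambda2\|f-g\|_H^2
 \le J_P(f)+J_P(g)-2J_P\bigl(\tfrac{f+g}2\bigr)
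 \le J_P(f)+J_P(g)-2\inf J_P .
\end{equation}
So minimizing sequences are Cauchy, and $J_P$ has a unique minimizer $f_P$,
which lies in $B$. Apply \eqref{eq:convex} to the pair $f_P,f_Q$, once for $J_P$
and once for $J_Q$, and add. The penalty terms cancel, leaving
\[
 \lambda\|f_Q-f_P\|_H^2\le(Q-P)(\ell_{f_P}-\ell_{f_Q})\le2\Delta(Q,P).
\]
Furthermore,
\[
 |R(Q)-R(P)|\le|(Q-P)\ell_{f_Q}|+|P(\ell_{f_Q}-\ell_{f_P})|
 \le\Delta(Q,P)+c\|f_Q-f_P\|_H .
\]

\emph{Step 2: $\Delta(Q,P)\to0$ as $Q\to P$.}
Every $f\in B$ satisfies $\|f\|_\infty\le b:=c\|k\|_\infty/\lambda$ and
$|f(x)-f(x')|\le(c/\lambda)\|\Phi(x)-\Phi(x')\|_H$. Since $\Ls$ is bounded and
uniformly continuous on the compact set $\cZ\times[-b,b]$, the family
$\{\ell_f;\ f\in B\}$ is uniformly bounded and equicontinuous. For $\eta>0$, let
$g_1,\dots,g_m$ be an $\eta$-net of this family. Then
\[
 \Delta(Q,P)\le2\eta+\max_i|Qg_i-Pg_i| ,
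\]
and the maximum tends to $0$ as $Q\to P$ weakly. Since $\eta$ is arbitrary,
$\Delta(Q,P)\to0$. By Step~1, both $S$ and $R$ are continuous.
\end{proof}

\end{document}
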